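# Finite-Sample Valid and Efficient Combination of Independent Discrete $p$-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical rules for combining $p$-values are conservative when the inputs are discrete. Contador and Wu remove this conservativeness by adjusting each term and matching moments, but their Type I error guarantee is asymptotic. We construct a non-randomized combined $p$-value that is valid for every number of tests, every significance level and every collection of null distributions. It uses only each observed $p$-value and the next smaller attainable value, and it has a version for each of the Fisher, Pearson, George, Stouffer and Edgington statistics. Under mild conditions it is asymptotically equivalent to the moment-matched $p$-value and attains the local power envelope of an associated model. When the adjustments are bounded and the variance ratio is bounded below, its size at level $\alpha$ is $\alpha(1-O(\sqrt{\log(1/\alpha)/n}))$. We also show that Lancaster's mean-value $\chi^2$ test becomes valid at every level up to $0.1$ once the largest of its $n$ adjustments is undone.

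**Keywords**: Meta-Analysis, Exact Tests, Mid-$p$-Values, Global Hypothesis Testing, Fiducial Inference.

## 1. Introduction

Let $P_1,\dots,P_n$ be independent $p$-values for hypotheses $H_{01},\dots,H_{0n}$. The global null $H_0=\bigcap_jH_{0j}$ is commonly tested with

$$T=\sum_{j=1}^nG^{-1}(1-P_j)\quad\text{or}\quad T=\sum_{j=1}^nG^{-1}(P_j),\tag{1}$$

where $G$ is a continuous distribution function. With discrete inputs, the critical values of the continuous case can lose most of the available power. The aim, going back to Lancaster [8], is a deterministic procedure that recovers this power without exceeding the nominal level.

The available strategies each give something up. Randomized $p$-values [14] give exact size, but they add noise and make the decision depend on an auxiliary draw. Enumeration [12], numerical convolution [13] and simulation [1] require the whole null distribution of every input. Rubin-Delanchy, Heard and Lawson [16] and Wang [19] use stochastic orders to obtain finite-sample bounds for mid-$p$-values, but these bounds remain conservative as $n$ grows. Habiger and Rudra [6] make the inputs less discrete by breaking ties.

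Contador and Wu [3, 4] follow Lancaster in replacing each term of (1) by a conditional mean, which they identify as a minimum Wasserstein distance adjustment. They refer the sum to a normal or gamma law with matched moments. The size is then asymptotically correct, but there is no finite-sample guarantee. For example, take $n=100$ and $P_j\in\{0.001,1\}$. If two inputs equal $0.001$, their normal surrogates report a $p$-value below $10^{-9}$. The null probability of two or more such inputs is $0.0046$.

We make three contributions. First, we define a deterministic combined $p$-value that is valid with no condition on $n$, the level or the null distributions (Theorem 1). Second, we show that validity costs little. The size is accurate in relative terms even at very small levels (Theorem 2), and the test is asymptotically equivalent to that of [4] (Theorem 4). Third, we deduce a valid version of Lancaster's test that needs only a $\chi^2$ table (Theorem 3).

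The construction draws on several known ideas. For continuous location data, a flat-prior posterior probability is an exact $p$-value [5, 15]. Grouping destroys the invariance behind this fact, and Hannig's fiducial treatment of grouped data [7] is justified asymptotically. We use the fiducial distribution of one study as a prior for the others, an operation examined by Lindley [10]. The new observation is that *the least favourable choice of that study gives a valid $p$-value*. The proof integrates the Margulis–Russo formula [11, 17]. The recent proof of Gaffke's conjecture [18] also validates a Bayesian-type probability, in a different problem; we do not use it.

Section 2 defines the procedure. Sections 3 and 4 treat its size and power. Section 5 revisits a genetic example, and Section 6 discusses limitations. Proofs are in Appendix A.

## 2. Testing Procedure

### 2.1 Cells and Scores

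The null distribution of $P_j$ is described by a closed set $D_j\subseteq[0,1]$ containing $0$ and $1$, namely the closure of its attainable values together with $0$. Under $H_0$ we may write

$$P_j=\min\big(D_j\cap[U_j,1]\big),\qquad P_j^-=\max\big(D_j\cap[0,U_j]\big),$$

with $U_1,\dots,U_n$ independent and uniform on $(0,1)$. We call $C_j=[P_j^-,P_j]$ the observed *cell*. In the notation of [4], $C_j=[F_{i-1},F_i]$ when $P_j=F_i$. The cell is determined by the $p$-value and the mid-$p$-value [9]. Continuous and mixed inputs are allowed; for a continuous input, $P_j^-=P_j$. Probabilities refer to $H_0$ unless stated otherwise.

Put $\Lambda(u)=-\log\{u(1-u)\}$. A *score* is a continuous function $J$ on $(0,1)$ with $\int_0^1J=0$ such that, for some $c_0,K_0>0$,

$$J(v)-J(u)\ge c_0(u-v)\quad(v<u),\qquad |J(u)|\le K_0\Lambda(u).\tag{2}$$

For the statistics in (1), $J$ is a positive multiple of $G^{-1}(1-u)-\mu$ or $\mu-G^{-1}(u)$, where $\mu$ is the mean of $G$. The five classical choices in Table 1 satisfy (2). Define

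$$\bar J(v,u)=\int_0^1J\big((1-s)v+su\big)\,ds,\qquad \zeta_j=\bar J(P_j^-,P_j)=\mathbb E\big(J(U_j)\mid C_j\big).$$

Up to an affine transformation, $\zeta_j$ is the adjusted statistic of [4]. With $\sigma^2=\int_0^1J^2$, set

$$B_n=\sum_{j=1}^n\mathrm{Var}(\zeta_j),\qquad \rho_n=\frac{B_n}{n\sigma^2},\qquad W_n=B_n^{-1/2}\sum_{j=1}^n\zeta_j .$$

Thus $\rho_n$ is the average variance ratio of [4], and $W_n$ is the standardized adjusted sum.

### 2.2 The Model Generated by a Score

Let $I(u)=\int_0^uJ$ and $x(u)=\int_{1/2}^udw/I(w)$. For $\theta\in\mathbb R$ put

$$H(\theta,u)=x^{-1}\big(x(u)+\theta\big),\qquad H(\theta,0)=0,\quad H(\theta,1)=1.$$

Each $H(\theta,\cdot)$ is a distribution function on $[0,1]$. It is uniform at $\theta=0$ and favours small values when $\theta>0$. This is the standard correspondence between concave functions $I$ and log-concave location families [2]. The model is a device for building the test; validity does not require it to describe the alternative.

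**Table 1.** Scores and models. Here $\Phi$ is the standard normal distribution function.

| Method | $J(u)$ | $H(\theta,u)$ |
|---|---|---|
| Fisher | $-1-\log u$ | $u^{\exp(-\theta)}$ |
| Pearson | $1+\log(1-u)$ | $1-(1-u)^{\exp(\theta)}$ |
| George | $\log\{(1-u)/u\}$ | computed by quadrature |
| Stouffer | $-\Phi^{-1}(u)$ | $\Phi(\Phi^{-1}(u)+\theta)$ |
| Edgington | $1-2u$ | $ue^\theta/(1-u+ue^\theta)$ |

The likelihood ratio of a cell $[v,u]$ is

$$L(\theta;v,u)=\frac{H(\theta,u)-H(\theta,v)}{u-v}\quad(v<u),\qquad L(\theta;u,u)=\partial_uH(\theta,u)\quad(0<u<1).$$

**Lemma 1.** *The function $H$ is well defined, and*

$$\partial_\theta H(\theta,u)=I(u)L(\theta;u,u),\qquad \partial_\theta\log L(\theta;v,u)=\bar J\big(H(\theta,v),H(\theta,u)\big).\tag{3}$$

*Each $L(\cdot\,;v,u)$ is positive, bounded and log-concave, and $L(\cdot\,;u,u)$ is integrable. If $v\le v'$ and $u\le u'$, then $L(\theta;v,u)/L(\theta;v',u')$ is nondecreasing in $\theta$.*

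### 2.3 The Combined $p$-Value

Let $\mathcal L(\theta)=\prod_jL(\theta;P_j^-,P_j)$ and $\ell=\log\mathcal L$. By (3), $\ell'(0)=\sum_j\zeta_j$. For each $j$ with $P_j<1$, leave study $j$ unadjusted by collapsing its cell to the point $P_j$:

$$\mathcal L_j^+(\theta)=L(\theta;P_j,P_j)\prod_{l\ne j}L(\theta;P_l^-,P_l).$$

Write $Q(f)=\int_{-\infty}^0f\big/\int_{-\infty}^\infty f$. The combined $p$-value is

$$\Pi=\max_{j:\,P_j<1}Q(\mathcal L_j^+),\tag{4}$$

with $\Pi=1$ if every $P_j=1$. It depends on the sets $D_j$ only through the observed cells.

We also use a lower companion. For $P_j^->0$, define $\mathcal L_j^-$ by collapsing cell $j$ to $P_j^-$. Put $\Pi^-=\min_{j:P_j^->0}Q(\mathcal L_j^-)$, with $\Pi^-=0$ if every $P_j^-=0$.

For Fisher's score, the substitution $\lambda=e^{-\theta}$ gives

$$Q(\mathcal L_j^+)=\frac{\int_1^\infty P_j^\lambda\prod_{l\ne j}\{P_l^\lambda-(P_l^-)^\lambda\}\,d\lambda}{\int_0^\infty P_j^\lambda\prod_{l\ne j}\{P_l^\lambda-(P_l^-)^\lambda\}\,d\lambda},\tag{5}$$

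where a factor in braces is replaced by $\lambda P_l^\lambda$ if $P_l^-=P_l$. Define

$$w_j=\log(P_j/P_j^-),\qquad d(w)=1-\frac{w}{e^w-1}.$$

The function $d$ increases from $d(0)=0$ to $d(\infty)=1$, and (3) gives $(\log\mathcal L_j^+)'=\ell'-d(\lambda w_j)$. The maximum in (4) is therefore attained at the largest $w_j$ with $P_j<1$, so only one ratio (5) has to be computed.

## 3. Type I Error Control

### 3.1 Finite-Sample Validity

**Theorem 1.** *For every score, every $n\ge1$, all sets $D_1,\dots,D_n$ and every $\alpha\in(0,1)$,*

$$\mathbb P(\Pi\le\alpha)\le\alpha\le\mathbb P(\Pi^-<\alpha).$$

*The same holds if each study is given its own score, chosen in advance.*

Thus $(\Pi^-,\Pi)$ brackets the uniform distribution just as each input pair $(P_j^-,P_j)$ does. The last sentence allows weighting, since a positive multiple of a score is a score.

The maximum in (4) cannot be replaced by a fixed index. Take Fisher's score, a continuous $P_1$, and $P_2\in\{r,1\}$ with $\alpha<r<1$. When $P_2=r$, (5) gives $Q(\mathcal L_1^+)=rP_1$, so these outcomes already contribute rejection probability $\alpha$. Outcomes with $P_2=1$ and small $P_1$ contribute more.

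### 3.2 Accuracy of the Size

The effect of leaving one study unadjusted is measured by

$$\Delta^\pm=\max_j\ \sup_{|\theta|\le1}\big|(\log\mathcal L_j^\pm)'(\theta)-\ell'(\theta)\big|,\qquad \Delta=\max(\Delta^+,\Delta^-).$$

The maximum is over the indices for which $\mathcal L_j^\pm$ is defined, and an empty maximum is zero. By (3), each term is the difference between the score at an endpoint of one cell and its mean over that cell, after applying $H(\theta,\cdot)$.

**Theorem 2.** *Fix a score and $\rho_0>0$. There are $c,K>0$ such that, for all $n$, all sets $D_j$ with $\rho_n\ge\rho_0$, all $\alpha\in(0,1/2]$ and all $\delta\ge0$,*

$$\Phi\Big(\Phi^{-1}(\alpha)-\frac{K\delta}{\sqrt n}\Big)-\mathbb P(\Delta>\delta)-Ke^{-cn}\ \le\ \mathbb P(\Pi\le\alpha)\ \le\ \alpha.\tag{6}$$

*If $\Delta\le\delta$ almost surely, then, for a constant $K'$ depending only on the score, $\rho_0$ and $\delta$,*

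$$1-K'\sqrt{\frac{\log(1/\alpha)}{n}}\ \le\ \frac{\mathbb P(\Pi\le\alpha)}{\alpha}\ \le\ 1.\tag{7}$$

The quantity $\Delta$ is bounded in each of the following cases:

- Edgington's score with arbitrary inputs, where $\Delta\le2$.
- Fisher's score with bounded ratios between consecutive positive attainable values. Indeed $\Delta^+\le1$ and $\Delta^-\le e\max_{j:P_j^->0}w_j$.
- Any score, when the $D_j$ belong to a fixed finite collection of finite sets.

In these cases the relative error tends to zero whenever $\log(1/\alpha)=o(n)$. The order $n^{-1/2}$ is unavoidable for deterministic tests that are symmetric and monotone in the inputs. For $P_j\in\{1/2,1\}$ their sizes are binomial tail probabilities, which have spacings of that order.

### 3.3 A Valid Version of Lancaster's Test

Lancaster's mean-value $\chi^2$, the adjusted Fisher statistic of [3, 4], is

$$S=\sum_{j=1}^n\mathbb E(-2\log U_j\mid C_j)=\sum_{j=1}^n\{-2\log P_j+2d(w_j)\}.$$

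Let $M=\max_{j:P_j<1}2d(w_j)$ be the largest adjustment, with $M=0$ if every $P_j=1$. Note that $M\le2$. Let $\overline F_{2n}$ be the survival function of $\chi^2_{2n}$.

**Theorem 3.** *Use Fisher's score. If $S-M\ge2n+2\sqrt n$, then $\Pi\le\overline F_{2n}(S-M)$. For every $n$, all sets $D_j$ and every $\alpha\in(0,0.1]$,*

$$\mathbb P\big(\overline F_{2n}(S-M)\le\alpha\big)\le\alpha.\tag{8}$$

*For every such $n$ and $\alpha$ and every $b\in[0,1)$, inequality (8) fails for some i.i.d. discrete inputs if $M$ is replaced by $bM$.*

So Lancaster's original test is not valid over all discrete inputs, but a single unadjusted term repairs it. By Jensen's inequality, (8) remains true if the other $n-1$ terms use mid-$p$-values instead.

## 4. UMP Tests and Power

The procedure recovers the standard exact answer in several basic cases.

**Proposition 1.**

*(a) For the Fisher, Pearson and Stouffer scores, $\Pi$ is at most the classical combined $p$-value computed from $P_1,\dots,P_n$. They are equal when all inputs are continuous.*

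*(b) Suppose $D_j=\{0,r,1\}$ for all $j$, and $m$ inputs equal $r$. For every score, $\Pi=\mathbb P(\mathrm{Binomial}(n,r)\ge m)$.*

*(c) Suppose $\mathbb P(X_j\ge k)=r^k$ for $k=0,1,\dots$, and $P_j=r^{X_j}$. If the observed sum is $m$, Fisher's score gives $\Pi=\mathbb P(\sum_jX_j\ge m)$.*

In (b) and (c), $\Pi$ gives the uniformly most powerful (UMP) one-sided test of the binomial or geometric parameter at each attainable level, and Theorem 1 holds with equality there. For geometric data, [4] found approximate agreement with the UMP test by simulation. In the example of Section 1, $\Pi$ is the correct value $0.0046$.

For large $n$, let the sets $D_j$ depend on $n$. Let $\widetilde\Pi$ be the moment-matched $p$-value of [4]. It uses a gamma tail for the Fisher and Pearson scores, and equals $\Phi(-W_n)$ otherwise.

**Theorem 4.** *Suppose $\liminf\rho_n>0$. Unless the score is Fisher's or Edgington's, suppose also that $\max_{j:P_j<1}|\log(1-P_j)|=o_{\mathbb P}(\sqrt n)$. Then:*

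*(a) $\Pi-\widetilde\Pi\to0$ in probability under $H_0$ and under every contiguous sequence of alternatives. Moreover, $\mathbb P(\Pi\le\alpha)\to\alpha$.*

*(b) If the $U_j$ have distribution function $H(s/\sqrt{B_n},\cdot)$, with $s>0$ fixed, the power at level $\alpha$ tends to $\Phi(\Phi^{-1}(\alpha)+s)$. No level-$\alpha$ test based on the cells has larger limiting power, even if it is randomized and uses the sets $D_j$.*

*(c) Against the same alternatives, the classical test applied to randomized $p$-values has power $\Phi(\Phi^{-1}(\alpha)+s\sqrt{\rho_n})+o(1)$.*

Against these alternatives, obtaining validity by randomization reduces the efficiency to the variance ratio $\rho_n$. Obtaining it by (4) loses no efficiency.

## 5. Application: A Gene-Based Association Test

In the case-control example of [4], Gene 1 has five variants. Their mutation counts are $19,16,16,10,13$, of which $13,11,11,7,9$ occur in cases. For right-sided exact tests, [4] reports $S=25.93$ and the approximate $p$-value $0.0034$.

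Each of the five ratios $P_j^-/P_j$ exceeds $0.3$, so $M<0.97$. Theorem 3 gives the valid $p$-value

$$\Pi\le\overline F_{10}(24.95)<0.0055.$$

Fisher's unadjusted test gives about $0.017$, and the finite-sample bounds in [16, Theorem 2] give at least $0.04$.

## 6. Discussion

Independent discrete $p$-values can be combined with finite-sample validity and no asymptotic loss of local power, without randomization and without knowledge of the unobserved parts of their null distributions. The adjusted sum of [4] is the score statistic of a grouped location model. Integrating that model's likelihood, with the least favourable study left unadjusted, calibrates it.

Some questions remain. We have not shown that $\Pi$ is admissible among valid functions of the cells. The closed form in Theorem 3 is proved only for Fisher's score. For the George and Edgington scores with continuous inputs, $\Pi$ agrees with the classical $p$-value only asymptotically. Independence is used throughout.

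## Appendix A. Proofs of Mathematical Results

### Proof of Lemma 1

The function $I$ is strictly concave and vanishes at $0$ and $1$, so it is positive between them. Integrating the second bound in (2) from the nearer endpoint gives

$$I(u)\le6K_0\,u(1-u)\Lambda(u).\tag{A1}$$

Hence $1/I$ is not integrable at either endpoint, and $x$ is a diffeomorphism of $(0,1)$ onto $\mathbb R$. Differentiation gives $\partial_\theta H=I(H)$ and $\partial_uH=I(H)/I(u)$. Since $I'=J$, both identities in (3) follow.

Positivity and boundedness of $L$ are now clear. The first identity in (3) gives $\int L(\theta;u,u)\,d\theta=1/I(u)$. The remaining claims follow from the second identity, because $H$ is nondecreasing and $\bar J$ is nonincreasing in each argument. ∎

Since $|\Lambda'(u)|\le1/\{u(1-u)\}$, (A1) also gives $|\partial_\theta\log\Lambda(H)|\le6K_0$. Therefore

$$\Lambda(H(\theta,u))\le e^{6K_0|\theta|}\Lambda(u).\tag{A2}$$

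### Three Properties of $Q$

**Lemma 2.**

*(a) Let $f,g$ be integrable, positive on a common interval and zero elsewhere. If $f/g$ is nondecreasing on that interval, then $Q(f)\le Q(g)$.*

*(b) Let positive log-concave functions $f_m$ on $\mathbb R$ converge on a dense set to a positive, integrable, log-concave $f$. Then $Q(f_m)\to Q(f)$.*

*(c) Let $g$ be positive on $[-1,1]$ and zero elsewhere, with $g(\theta)e^{\kappa\theta^2/2}$ log-concave for some $\kappa>0$. For $t\ge0$,*

$$Q(e^{t\theta}g)\ge\Phi\big(\Phi^{-1}(Q(g))-t/\sqrt\kappa\big).$$

*Proof.* Part (a) is the usual fact that likelihood ratio order implies stochastic order.

For (b), concavity of the logarithms makes the convergence locally uniform. Choose $a>0$ with $f(\pm a)<f(0)/e$. For large $m$, concavity gives $f_m(\theta)\le f_m(0)e^{-|\theta|/a}$ when $|\theta|\ge a$. Dominated convergence applies.

For (c), normalize $g$ to be a density. Let $h$ be the normal density with variance $1/\kappa$ and $Q(h)=Q(g)$. Since $g/h$ is log-concave, $\{g\ge h\}$ is an interval. The two densities have equal mass on each half-line, so its endpoints satisfy $a<0<b$. Thus

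$$(e^{t\theta}-e^{ta})(g-h)\ge0\ \text{ on }(-\infty,0),\qquad (e^{t\theta}-e^{tb})(g-h)\le0\ \text{ on }(0,\infty).$$

Integrating gives $\int_{-\infty}^0e^{t\theta}g\ge\int_{-\infty}^0e^{t\theta}h$, and the reverse inequality on $(0,\infty)$. Hence $Q(e^{t\theta}g)\ge Q(e^{t\theta}h)$, which is the stated bound. ∎

### Proof of Theorem 1

Nothing in this proof requires the studies to share a score. Assume first that all $D_j$ are finite.

**Step 1: moving a cell to the left does not increase $\Pi$.** Let configurations $\mathbf C$ and $\mathbf C'$ differ only in coordinate $j$, where their cells are $[v,u]$ and $[v',u']$ with $u\le v'$. If all $p$-values in $\mathbf C'$ equal $1$, then $\Pi(\mathbf C')=1$ and there is nothing to prove. Otherwise fix $k$ with $P_k'<1$.

For $l\ne j$ with $P_l<1$, Lemmas 1 and 2(a) give

$$Q(\mathcal L_l^+(\cdot\,;\mathbf C))\le Q(\mathcal L_l^+(\cdot\,;\mathbf C'))\le\Pi(\mathbf C').$$

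For the index $j$, we have

$$\frac{\mathcal L_j^+(\theta;\mathbf C)}{\mathcal L_k^+(\theta;\mathbf C')}=\frac{L(\theta;u,u)}{L(\theta;v',u')}\cdot\frac{L(\theta;P_k'^-,P_k')}{L(\theta;P_k',P_k')}.$$

Both factors are nondecreasing by Lemma 1, so $Q(\mathcal L_j^+(\cdot\,;\mathbf C))\le\Pi(\mathbf C')$ as well. Thus $\Pi(\mathbf C)\le\Pi(\mathbf C')$.

**Step 2: differentiate the power function.** Let $R=\{\mathbf C:\Pi(\mathbf C)\le\alpha\}$. Let $\beta(\theta)$ be its probability when the $U_j$ have distribution function $H(\theta,\cdot)$:

$$\beta(\theta)=\sum_{\mathbf C\in R}\ \prod_{j=1}^n\{H(\theta,P_j)-H(\theta,P_j^-)\}.$$

Apply the product rule. Consider the terms in which factor $j$ is differentiated and the other cells are fixed. By Step 1, the cells in coordinate $j$ that lead to rejection fill an initial interval $[0,u]$; put $u=0$ if there are none. Their derivatives telescope to $\partial_\theta H(\theta,u)$.

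This derivative vanishes if $u\in\{0,1\}$. Otherwise it equals $I(u)L(\theta;u,u)$, and $u$ is the $j$th $p$-value of a configuration in $R$. Consequently

$$\beta'(\theta)=\sum_{(j,\mathbf C)\in\mathcal B}a_{j,\mathbf C}\,\mathcal L_j^+(\theta;\mathbf C),\qquad a_{j,\mathbf C}=I(P_j)\prod_{l\ne j}(P_l-P_l^-)>0,\tag{A3}$$

where $\mathcal B$ is a finite set of pairs with $\mathbf C\in R$ and $P_j<1$. Neither $\mathcal B$ nor the coefficients depend on $\theta$.

**Step 3: integrate.** By (4), every pair in $\mathcal B$ satisfies

$$\int_{-\infty}^0\mathcal L_j^+(\theta;\mathbf C)\,d\theta\le\alpha\int_{-\infty}^\infty\mathcal L_j^+(\theta;\mathbf C)\,d\theta.$$

Summing with the coefficients in (A3) gives

$$\beta(0)-\beta(-\infty)\le\alpha\{\beta(\infty)-\beta(-\infty)\}.$$

As $\theta\to-\infty$, all the probability moves to the configuration with every $P_j=1$, which is not in $R$. Thus $\beta(-\infty)=0$ and $\mathbb P(\Pi\le\alpha)=\beta(0)\le\alpha$.

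**Step 4: arbitrary sets $D_j$.** Choose increasing finite subsets $D_j^{(m)}\subseteq D_j$ containing $0$ and $1$. Take their union to be dense in $D_j$ and to contain the endpoints of all its complementary intervals. Use the same $U_j$ for every $m$.

Almost surely the cells converge to $C_j$. Indeed, either $U_j\notin D_j$ and its cell is eventually constant, or $U_j$ is a two-sided limit point of $D_j$. Since $P_j^{(m)}\downarrow P_j$, the index set in (4) is eventually $\{j:P_j<1\}$. The function $L(\theta;v,u)$ is continuous in $(v,u)$, so Lemma 2(b) gives $\Pi^{(m)}\to\Pi$ almost surely. For $\alpha<\alpha'<1$, Fatou's lemma yields

$$\mathbb P(\Pi\le\alpha)\le\liminf_m\mathbb P(\Pi^{(m)}\le\alpha')\le\alpha'.$$

Let $\alpha'\downarrow\alpha$.

**Step 5: the lower companion.** Replace $U_j$, $D_j$ and $J(u)$ by $1-U_j$, $1-D_j$ and $-J(1-u)$. The new model is $1-H(-\theta,1-u)$, and the new combined $p$-value is $1-\Pi^-$. Its validity at level $1-\alpha$ says that $\mathbb P(\Pi^-\ge\alpha)\le1-\alpha$. ∎

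### Curvature of the Likelihood

**Lemma 3.** *Fix a score and $\rho_0>0$. There are $c_1,c_2>0$ with the following property. If $\rho_n\ge\rho_0$ and $\kappa=c_1n$, then, with probability at least $1-3e^{-c_2n}$,*

$$\ell(\theta)+\kappa\theta^2/2\ \text{ is concave on }[-1,1],\qquad |\ell'(0)|\le\kappa/8.\tag{A4}$$

*On this event, some $P_j<1$ and some $P_j^->0$.*

*Proof.* Choose $\eta\in(0,1/4]$ so that the integral of $J^2$ outside $[\eta,1-\eta]$ is at most $\rho_0\sigma^2/4$.

Suppose $D_j$ misses $[\eta,1-\eta]$. Then one cell, of length at least $1/2$, contains that interval. The integral of $J$ over this cell is minus its integral over the complement. By the Cauchy–Schwarz inequality, this cell contributes at most $\rho_0\sigma^2/4$ to $\mathbb E\zeta_j^2$. By Jensen's inequality, so do all the other cells together. Hence $\mathrm{Var}(\zeta_j)\le\rho_0\sigma^2/2$. Since $\mathrm{Var}(\zeta_j)\le\sigma^2$ always, at least $\rho_0n/2$ of the sets $D_j$ meet $[\eta,1-\eta]$.

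For such a $j$, the cell $C_j$ has an endpoint in $[\eta,1-\eta]$ whenever $U_j$ lies in that interval, which has probability at least $1/2$. By Hoeffding's inequality, at least $\rho_0n/8$ cells have such an endpoint, except with probability $e^{-\rho_0n/16}$.

By (2), for $v\le v'$ and $u\le u'$,

$$\bar J(v,u)-\bar J(v',u')\ge\tfrac{c_0}2\{(v'-v)+(u'-u)\}.$$

Let $m_\eta>0$ be the minimum of $\partial_\theta H$ on $[-1,1]\times[\eta,1-\eta]$. By (3), the log-likelihood of each cell just counted has a derivative that decreases at rate at least $c_0m_\eta/2$ on $[-1,1]$. The other log-likelihoods are concave. This gives the first part of (A4), with $c_1=c_0m_\eta\rho_0/16$.

For small $|t|$, Jensen's inequality and (2) give $\mathbb Ee^{t\zeta_j}\le\int_0^1e^{tJ}=1+O(t^2)$. Chernoff's bound for $\ell'(0)=\sum_j\zeta_j$ gives the second part.

Finally, (A4) implies $\ell'(-1)>0>\ell'(1)$. But $\ell$ is nonincreasing if every $P_j=1$, and nondecreasing if every $P_j^-=0$. ∎

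### Proof of Theorem 2

The upper bounds are Theorem 1. With $\kappa$ from Lemma 3, set

$$\tau=2\delta/\sqrt\kappa,\qquad\varepsilon=e^{-\kappa/8},\qquad A(y)=\Phi(\Phi^{-1}(y)-\tau).$$

If $\delta>\kappa/8$, then $A(\alpha)\le e^{-\kappa/32}$. If $\alpha\le\varepsilon$, then $A(\alpha)\le\varepsilon$. In either case (6) is trivial for suitable constants, so assume $\delta\le\kappa/8$ and $\alpha>\varepsilon$.

Work on the event $E$ where (A4) holds and $\Delta\le\delta$. Each $f=\mathcal L_j^\pm$ is log-concave, with

$$(\log f)'(1/2)\le-\kappa/4,\qquad(\log f)'(-1/2)\ge\kappa/4.$$

Hence $f(\theta+1/2)\le\varepsilon f(\theta)$ for $\theta\ge1/2$, and symmetrically on the left. It follows that $\int_{|\theta|>1}f\le\varepsilon\int f$. Restricting $f$ to $[-1,1]$ therefore changes $Q(f)$ by at most $\varepsilon$.

Put $\pi(t)=Q(e^{t\theta}\mathcal L\,\mathbf 1_{[-1,1]})$. On $[-1,1]$ we have $\ell'-\delta\le(\log f)'\le\ell'+\delta$, so Lemma 2(a) gives

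$$\Pi\le\pi(-\delta)+\varepsilon,\qquad\Pi^-\ge\pi(\delta)-\varepsilon.$$

Lemma 2(c), with $t=2\delta$, gives $\pi(\delta)\ge A(\pi(-\delta))$. The function $A$ is increasing, and $A'\le1$ on $(0,1/2]$. Thus, on $E$,

$$\Pi>\alpha\quad\Longrightarrow\quad\Pi^-\ge A(\alpha-\varepsilon)-\varepsilon\ge A(\alpha)-2\varepsilon.$$

The second inequality of Theorem 1 now yields

$$\mathbb P(\Pi\le\alpha)\ge\mathbb P\big(\Pi^-<A(\alpha)-2\varepsilon\big)-\mathbb P(E^c)\ge A(\alpha)-2\varepsilon-\mathbb P(E^c).$$

Together with Lemma 3, this proves (6).

For (7), use $(\log\Phi)'(z)\le|z|+1$ for $z\le0$, and $|\Phi^{-1}(\alpha)|\le\sqrt{2\log(1/\alpha)}$. These give

$$A(\alpha)/\alpha\ge1-\tau\big(\sqrt{2\log(1/\alpha)}+\tau+1\big).$$

If $\log(1/\alpha)\le cn/2$, then $Ke^{-cn}/\alpha\le Ke^{-cn/2}$, and (7) follows. Otherwise its left side is negative for $K'$ large enough. ∎

### Proof of Theorem 3

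**The pointwise bound.** Suppose $S-M\ge2n+2\sqrt n$. Some $P_j<1$, since otherwise $S\le2n$. Fix any such $j$ and put $t=S/2-d(w_j)$. Then $t\ge(S-M)/2\ge n+\sqrt n$, and it suffices to show that $Q(\mathcal L_j^+)\le\overline F_{2n}(2t)$.

Let $Y_l=-\log U_l$ and $z_l=\mathbb E(Y_l\mid C_l)$. With $\lambda=e^{-\theta}$, the likelihood ratio of cell $l$ is $\lambda\,\mathbb E(e^{(1-\lambda)Y_l}\mid C_l)$. Therefore $Q(\mathcal L_j^+)=\int_1^\infty g\big/\int_0^\infty g$, where

$$g=\gamma e^\psi,\qquad\gamma(\lambda)=\lambda^{n-1}e^{-t\lambda},\qquad\psi(\lambda)=\sum_{l\ne j}\log\mathbb E\big(e^{(1-\lambda)(Y_l-z_l)}\mid C_l\big).$$

The same ratio for $\gamma$ equals $\overline F_{2n}(2t)$. We will show that $e^\psi$ increases the mass of $(0,1)$ by at least as large a factor as that of $(1,\infty)$.

We have $\psi(1)=\psi'(1)=0$ and

$$\psi''(\lambda)=\sum_{l\ne j}\Big\{\frac1{\lambda^2}-\frac{w_l^2}{4\sinh^2(\lambda w_l/2)}\Big\},$$

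where a summand is $0$ if $w_l=0$ and $\lambda^{-2}$ if $w_l=\infty$. Each summand is a variance and lies in $[0,\lambda^{-2}]$.

Each summand is also nonincreasing in $\lambda$. After differentiation, this is Lazarević's inequality $y^3\cosh y\le\sinh^3y$ for $y\ge0$. That inequality holds because $\sinh y\,(\cosh y)^{-1/3}$ has derivative $\frac23(\cosh y)^{2/3}+\frac13(\cosh y)^{-4/3}\ge1$. With $V=\psi''(1)\ge0$, it follows that

$$\psi(\lambda)\le\tfrac V2(\lambda-1)^2\quad(\lambda\ge1),\qquad\psi(\lambda)\ge\tfrac V2(\lambda-1)^2\quad(0<\lambda\le1).\tag{A5}$$

Write $\mathbb E_g$ and $\mathbb E_\gamma$ for expectations under the normalized densities. Both are log-concave, since $\psi''\le(n-1)/\lambda^2$. Both have logarithmic derivative $-s$ at $1$, where $s=t-n+1>0$. Under either density, conditionally on $\lambda>1$, the variable $\lambda-1$ is therefore stochastically smaller than an exponential variable with rate $s$. Its conditional second moment is at most $2/s^2$. By Jensen's inequality and (A5),

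$$\frac{\int_1^\infty\gamma}{\int_1^\infty g}=\mathbb E_g(e^{-\psi}\mid\lambda>1)\ge e^{-V/s^2}.\tag{A6}$$

Put $y=t-n\ge\sqrt n$. Then $\mathbb E_\gamma(\lambda-1)^2=(n+y^2)/(n+y)^2$. This is at least $2/s^2$, because

$$(n+y^2)(y+1)^2-2(n+y)^2=(y^2-n)(y^2+2y+2n-1)\ge0.$$

The conditional second moment on $\{\lambda>1\}$ is at most $2/s^2$, so the one on $\{\lambda<1\}$ is at least $2/s^2$. Jensen's inequality and (A5) now give

$$\frac{\int_0^1g}{\int_0^1\gamma}=\mathbb E_\gamma(e^\psi\mid\lambda<1)\ge e^{V/s^2}.\tag{A7}$$

Multiplying (A6) and (A7) yields $\int_1^\infty g\big/\int_0^1g\le\int_1^\infty\gamma\big/\int_0^1\gamma$, as required.

**The range of levels.** By Theorem 1, (8) follows once $\overline F_{2n}(2n+2\sqrt n)>0.1$. Let $\phi=\Phi'$. Stirling's bound and $\log(1+a)\ge a-a^2/2$ show that the density of the standardized $\chi^2_{2n}$ variable at $y>0$ is at least

$$e^{-1/(12n)}\phi(y)/(1+y/\sqrt n).$$

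Integrate over $y\ge1$ and apply Jensen's inequality, using $\Phi(-1)>0.158$ and $\phi(1)/\Phi(-1)<1.53$. This gives

$$\overline F_{2n}(2n+2\sqrt n)\ge\frac{0.158\,e^{-1/(12n)}}{1+1.53/\sqrt n}>0.1\qquad(n\ge8).$$

For $n\le7$, the formula $\overline F_{2n}(2t)=e^{-t}\sum_{k<n}t^k/k!$ gives values between $0.135$ and $0.155$.

**Sharpness.** Let $\overline F_{2n}(2t)=\alpha$. Take the geometric inputs of Proposition 1(c), with $r=e^{-w}$ and $N=\sum_jX_j$. When $N\ge1$,

$$(S-bM)/2=wN+(n-b)d(w).$$

For an integer $m\ge1$, choose $w>0$ so that $wm+(n-b)d(w)=t$. As $m\to\infty$, we have $w\to0$ and $d(w)=w/2+O(w^2)$. The test rejects whenever $N\ge m$.

By Proposition 1(c), $\mathbb P(N\ge m)$ is the ratio (5) with integrand $e^{-\lambda wm}(1-e^{-\lambda w})^{n-1}$. This integrand is proportional to

$$\lambda^{n-1}e^{-\lambda\{wm+(n-1)w/2\}}\Big(\frac{\sinh(\lambda w/2)}{\lambda w/2}\Big)^{n-1}.$$

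The last factor is $1+O(\lambda^2w^2e^{n\lambda w})$. Hence

$$\mathbb P(N\ge m)=\overline F_{2n}\big(2t-(1-b)w\big)+O(w^2),$$

which exceeds $\alpha$ for large $m$. ∎

### Proof of Proposition 1

(a) Suppose first that all cells are points. For Fisher's score, the integrand in (5) is proportional to $\lambda^{n-1}\exp(\lambda\sum_j\log P_j)$, so $\Pi=\overline F_{2n}(-2\sum_j\log P_j)$. For Pearson's score, the substitution $\lambda=e^\theta$ gives $\Pi=1-\overline F_{2n}(-2\sum_j\log(1-P_j))$. For Stouffer's score, $\mathcal L=\exp(-\theta T-n\theta^2/2)$ with $T=\sum_j\Phi^{-1}(P_j)$, so $\Pi=\Phi(T/\sqrt n)$.

For general cells with all $P_l<1$, collapsing every cell to $P_l$ cannot decrease $Q(\mathcal L_j^+)$, by Lemmas 1 and 2(a). If some $P_l=1$, the classical Pearson and Stouffer $p$-values equal $1$. Fisher's score extends continuously to $u=1$, and the comparison remains valid with $L(\theta;1,1)=e^{-\theta}$.

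(b) The case $m=0$ is immediate. For $m\ge1$, substitute $y=H(\theta,r)$. By (3), $\mathcal L_j^+\,d\theta$ is proportional to $y^{m-1}(1-y)^{n-m}dy$. So $\Pi=\mathbb P(\mathrm{Beta}(m,n-m+1)\le r)$, which is the binomial tail.

(c) Again let $m\ge1$. Substituting $y=r^\lambda$ in (5) gives

$$\Pi=\mathbb P(\mathrm{Beta}(m,n)\le r)=\mathbb P(\mathrm{Binomial}(m+n-1,r)\ge m)=\mathbb P\Big(\sum_jX_j\ge m\Big).\qquad∎$$

### Proof of Theorem 4

**Expansion of the likelihood.** The variance $B_n$ has order $n$, and $\mathbb E\zeta_j^4\le\int_0^1J^4<\infty$. Therefore $W_n\Rightarrow\mathcal N(0,1)$, $\sum_j\zeta_j^2/B_n\to1$ in probability, and $\max_j|\zeta_j|=o_{\mathbb P}(\sqrt n)$.

Let $r_\theta(u)=L(\theta;u,u)$. By (2), (3) and (A2), there is $K_1$ with $|\log r_\theta|\le K_1|\theta|\Lambda$ for $|\theta|\le1$. For small $|\theta|$, the function $|r_\theta-1|/|\theta|$ is thus dominated by $K_1\Lambda e^{\Lambda/4}$, which is square integrable. It follows that

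$$e_\theta=(r_\theta-1)/\theta-J$$

has mean zero and tends to $0$ in $L^2(0,1)$ as $\theta\to0$.

Fix $s\ne0$. Put $\theta_n=s/\sqrt{B_n}$ and $\epsilon_j=\mathbb E(e_{\theta_n}(U_j)\mid C_j)$. Then

$$\xi_j:=L(\theta_n;P_j^-,P_j)-1=\theta_n(\zeta_j+\epsilon_j).$$

The $\epsilon_j$ are independent and centred, and $\theta_n^2\sum_j\mathbb E\epsilon_j^2\le n\theta_n^2\|e_{\theta_n}\|_2^2\to0$. Consequently $\sum_j\xi_j=sW_n+o_{\mathbb P}(1)$, $\sum_j\xi_j^2=s^2+o_{\mathbb P}(1)$ and $\max_j|\xi_j|=o_{\mathbb P}(1)$. Expanding $\sum_j\log(1+\xi_j)$ gives

$$\ell(s/\sqrt{B_n})=sW_n-s^2/2+o_{\mathbb P}(1).\tag{A8}$$

**Part (a).** We first check that $\Delta^+=o_{\mathbb P}(\sqrt n)$. It is bounded for the Fisher and Edgington scores. In general, with $u=H(\theta,P_j)$, the $j$th term in its definition is at most

$$\bar J(0,u)-J(u)=I(u)/u-J(u)\le7K_0e^{6K_0}\Lambda(P_j),$$

by (2), (A1) and (A2). Now use the hypothesis and $\max_j|\log P_j|\le\max_j|\log U_j|=O_{\mathbb P}(\log n)$.

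By Lemma 3, with probability tending to one there is an index $j^*$ attaining (4). Put $g_n(s)=\mathcal L_{j^*}^+(s/\sqrt{B_n})$. This function is log-concave, and $Q(g_n)=\Pi$. For $|s|\le\sqrt{B_n}$, its logarithm differs from $\ell(s/\sqrt{B_n})$ by at most $|s|\Delta^+/\sqrt{B_n}$. By (A8), for each $s$,

$$\log g_n(s)-sW_n+s^2/2\to0\quad\text{in probability}.$$

Every subsequence has a further subsequence along which this holds almost surely for all rational $s$. At such a sample point, whenever $W_n\to w$ along a further subsequence, Lemma 2(b) gives

$$Q(g_n)\to Q(e^{sw-s^2/2})=\Phi(-w).$$

Thus $\{\Pi-\Phi(-W_n)\}\mathbf 1\{|W_n|\le a\}\to0$ in probability for every $a$. Since $W_n$ is tight, $\Pi-\Phi(-W_n)\to0$ in probability. In particular, $\Pi$ is asymptotically uniform.

The gamma surrogates of [4] have shape $n/\rho_n\ge n$, so their standardized distribution functions converge uniformly to $\Phi$. Hence $\widetilde\Pi-\Phi(-W_n)\to0$ as well. Contiguity preserves convergence to zero in probability.

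**Parts (b) and (c).** The left side of (A8) is the log-likelihood ratio of the cells. By Le Cam's first and third lemmas, the alternatives are contiguous and $W_n\Rightarrow\mathcal N(s,1)$ under them. Part (a) gives the stated power. By (A8), this is also the limiting power of the Neyman–Pearson test, which proves (b).

A randomized $p$-value is drawn uniformly from its cell. Including it leaves the likelihood ratio unchanged, and under $H_0$ it can be identified with $U_j$. The statistic $\sum_jJ(U_j)/(\sigma\sqrt n)$ has covariance $\sqrt{\rho_n}$ with $W_n$. Along any subsequence on which $\rho_n$ converges, the bivariate central limit theorem and Le Cam's third lemma give (c). ∎

## References

[1] G. Ansmann. A Python module to combine $p$ values arising from discrete tests. *Journal of Open Source Software*, 2024. doi:10.21105/joss.06096.

[2] S. G. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Annals of Probability*, 24:35–48, 1996.

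[3] G. Contador and Z. Wu. A minimum Wasserstein distance approach to Fisher's combination of independent discrete $p$-values. arXiv preprint, 2023.

[4] G. Contador and Z. Wu. Optimal adjustment and combination of independent discrete $p$-values. arXiv:2508.02647, 2025.

[5] R. A. Fisher. Two new properties of mathematical likelihood. *Proceedings of the Royal Society A*, 144:285–307, 1934.

[6] J. Habiger and P. Rudra. Minimally discrete and minimally randomized $p$-values. arXiv:2602.18656, 2026.

[7] J. Hannig. Generalized fiducial inference via discretization. *Statistica Sinica*, 23:489–514, 2013.

[8] H. O. Lancaster. The combination of probabilities arising from data in discrete distributions. *Biometrika*, 36:370–382, 1949.

[9] H. O. Lancaster. Significance tests in discrete distributions. *Journal of the American Statistical Association*, 56:223–234, 1961.

[10] D. V. Lindley. Fiducial distributions and Bayes' theorem. *Journal of the Royal Statistical Society B*, 20:102–107, 1958.

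[11] G. A. Margulis. Probabilistic characteristics of graphs with large connectivity. *Problemy Peredachi Informatsii*, 10:101–108, 1974.

[12] P. W. Mielke, J. E. Johnston and K. J. Berry. Combining probability values from independent permutation tests: a discrete analog of Fisher's classical method. *Psychological Reports*, 95:449–458, 2004.

[13] A. B. Owen. Karl Pearson's meta-analysis revisited. *Annals of Statistics*, 37:3867–3892, 2009.

[14] E. S. Pearson. On questions raised by the combination of tests based on discontinuous distributions. *Biometrika*, 37:383–398, 1950.

[15] E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, 30:391–421, 1939.

[16] P. Rubin-Delanchy, N. A. Heard and D. J. Lawson. Meta-analysis of mid-$p$-values: some new results based on the convex order. *Journal of the American Statistical Association*, 114:1105–1112, 2019.

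[17] L. Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56:229–237, 1981.

[18] N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

[19] R. Wang. Testing with p\*-values: between p-values, mid p-values, and e-values. *Bernoulli*, 30:1313–1346, 2024.
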